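# A Gradient-Free Proof of Lipschitz Decoupling for Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

When document features affect both relevance and observation, a model can fit the clicks exactly and still rank incorrectly. The Lipschitz Decoupling theorem of Chen, Liu, Liu and Sun (NeurIPS 2022) excludes this under a condition involving an infimum of line integrals. Its proof estimates the gradient of an unknown ratio and integrates that gradient along curves. We give a simpler proof, which compares the ratio with one explicit function of one variable. It needs no differentiability, works for every norm, and allows the infimum to be replaced by a closed-form lower bound. The published statement contains an index error, and we show by example that it is false as printed. We prove in full the statement that the original proof establishes.

## 1 Introduction

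Unbiased Learning to Rank (ULTR) learns relevance from clicks by modeling whether users observed each document [5]. If observation depends on the document's features, the click rate has many factorizations into relevance and observation, and they need not order the documents in the same way.

Chen et al. [1] call this the *coupling effect*. Their main result, Lipschitz Decoupling [1, Theorem 1], says that two documents are ordered correctly if their relevance gap is large compared with the Lipschitz constants of the true and estimated observation. The proof converts these constants into gradient bounds. It then bounds the gradient of the ratio of the two observation functions, and recovers the change in that ratio by a line integral.

We observe that the gradient is unnecessary. Moving away from a document, the ratio falls fastest when its numerator decreases and its denominator increases at the largest permitted rates. This worst case is a quotient of two linear functions of distance, and it bounds both the ratio and the integrand in the theorem.

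Our contributions are:

1. We prove Lipschitz Decoupling from the definition of a Lipschitz function and one elementary integral.
2. The same proof gives a stronger theorem, with no differentiability assumption and with a condition that involves no curves.
3. We identify an index error in the published statement and show that it must be corrected.

## 2 Related Work

**Recovering Relevance from Clicks.** Oosterhuis [7] showed that a perfectly fitted click model can estimate relevance inconsistently. Chen et al. [2] characterized identifiability up to scale by the connectivity of a graph on the bias factors, and Hager et al. [4] extended this analysis to additive two-tower models. These works do not treat the pairwise condition studied here. The only earlier proof of Lipschitz Decoupling that we know is [1, § B.1]. From it we keep the ratio $\sigma=\hat o_p/o_p$ and the final use of $\hat r=r/\sigma$.

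**Comparison Along Curves.** Bounding a Lipschitz function by cones is classical, as in McShane's extension theorem [6]. Inserting such a bound into an arc-length integral is the standard way to prove the Gehring–Palka lower bound for the quasihyperbolic metric [3]. We borrow that idea and apply it to two functions at once. We use no result of these papers.

## 3 Preliminaries

Let $\boldsymbol x\in\mathbb R^l$ be a feature vector, $p\in[n]$ a position, and $\|\cdot\|$ any norm. The true relevance and observation probabilities are $r(\boldsymbol x)$ and $o_p(\boldsymbol x)$, and their estimates are $\hat r(\boldsymbol x)$ and $\hat o_p(\boldsymbol x)$. All take values in $[0,1]$. We require $o_p>0$, which is implicit in [1] because the theorem divides by $o_p$. The following two assumptions are from [1].

**Assumption 1** (Unbiased Click Prediction)**.** *For all $\boldsymbol x$ and $p$, we have $\hat r(\boldsymbol x)\hat o_p(\boldsymbol x)=r(\boldsymbol x)o_p(\boldsymbol x)$.*

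**Assumption 2** (True Observation Lipschitz)**.** *For all $\boldsymbol x,\boldsymbol x'$ and $p$, we have $|o_p(\boldsymbol x)-o_p(\boldsymbol x')|\le\alpha\|\boldsymbol x-\boldsymbol x'\|$.*

An estimate is a **$\beta$-Lipschitz Observation Model** ($\beta$-LOM) if every $\hat o_p$ is $\beta$-Lipschitz. For two features $\boldsymbol x_1,\boldsymbol x_2$, put

$$D_p=\inf_\gamma\int_\gamma\frac{\beta o_p(\boldsymbol x)+\alpha\hat o_p(\boldsymbol x)}{o_p^2(\boldsymbol x)}\,\|\mathrm d\boldsymbol x\|,$$

where $\gamma$ ranges over the rectifiable curves from $\boldsymbol x_1$ to $\boldsymbol x_2$. Once $p$ is fixed, we write

$$a=o_p(\boldsymbol x_1),\qquad b=\hat o_p(\boldsymbol x_1),\qquad d=\|\boldsymbol x_1-\boldsymbol x_2\|.$$

## 4 Our Method

We state the main theorem in § 4.1 and its Bernoulli companion in § 4.2. Both proofs are in Appendix § A.

### 4.1 Lipschitz Decoupling

Within distance $s$ of $\boldsymbol x_1$, the estimated observation is at least $b-\beta s$ and the true observation is at most $a+\alpha s$. We compare $\hat o_p/o_p$ with the **worst-case ratio**

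$$m(s)=\frac{b-\beta s}{a+\alpha s}.$$

Its total drop over distance $d$ is

$$E_p=m(0)-m(d)=\frac{(\beta a+\alpha b)\,d}{a\,(a+\alpha d)}.$$

**Theorem 1** (Lipschitz Decoupling)**.** *Suppose that Assumptions 1 and 2 hold for a $\beta$-LOM, and that $r(\boldsymbol x_1)\ge r(\boldsymbol x_2)>0$. If some position $p$ satisfies*

$$\frac{r(\boldsymbol x_1)}{r(\boldsymbol x_2)}-1\ \ge\ \frac{o_p(\boldsymbol x_2)}{\hat o_p(\boldsymbol x_2)}\,D_p,\tag{1}$$

*then $\hat r(\boldsymbol x_1)\ge\hat r(\boldsymbol x_2)$. Moreover, $E_p\le D_p$, and the conclusion still holds with $E_p$ in place of $D_p$.*

**Remark 1.** *In [1, Theorem 1], the factor in front of the infimum is printed as $o_p(\boldsymbol x_1)/\hat o_p(\boldsymbol x_1)$. However, the step of [1, § B.1] that invokes the hypothesis uses*

$$D_p\le\frac{\hat o_p(\boldsymbol x_2)}{o_p(\boldsymbol x_2)}\left(\frac{r(\boldsymbol x_1)}{r(\boldsymbol x_2)}-1\right),$$

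*which is exactly Eq. (1). Theorem 1 therefore contains the whole statement proved there. The printed version is false (§ 5.1). The printed factor can be kept if the left side is changed to $1-r(\boldsymbol x_2)/r(\boldsymbol x_1)$ (§ A.2).*

**Remark 2.** *The original proof uses four tools: the gradient bound for differentiable Lipschitz functions, the product rule with the reverse triangle inequality, the gradient theorem along curves, and Cauchy–Schwarz. The quotient rule would shorten its second step but leave the other three. Our proof uses none of the four, and the only function it differentiates is $m$. It therefore applies unchanged to nonsmooth models such as ReLU networks.*

### 4.2 Bernoulli Decoupling

For $0<t\le1$, a **$t$-Bernoulli Observation Model** ($t$-BOM) replaces its output by $1$ with probability $t$. Here $\hat o_p$ denotes the expected output, so $t\le\hat o_p\le1$. The bound $o_p(\boldsymbol x_2)\le a+\alpha d$ then gives the second decoupling guarantee of [1].

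**Theorem 2** (Bernoulli Decoupling)**.** *Suppose that Assumptions 1 and 2 hold for a $t$-BOM, and that $r(\boldsymbol x_1)>0$. If*

$$t\ \ge\ \frac{r(\boldsymbol x_2)}{r(\boldsymbol x_1)}\left(1+\frac{\alpha d}{\max_p o_p(\boldsymbol x_1)}\right),\tag{2}$$

*then $\hat r(\boldsymbol x_1)\ge\hat r(\boldsymbol x_2)$.*

**Remark 3.** *This is [1, Theorem 3] with the two labels exchanged. We include it for completeness. Its one-line proof only condenses the argument of [1, § B.3].*

## 5 Examples

### 5.1 Failure of the printed condition

Take $l=1$ and, at every position,

$$o_p(x)=1,\qquad \hat o_p(x)=\frac{2+\sin x}{3},\qquad r(x)=\frac{7+3\sin x}{30},\qquad \hat r(x)=\frac{7+3\sin x}{10(2+\sin x)}.$$

These functions are smooth and take values in $(0,1]$. Both assumptions hold with $\alpha=0$, and the estimate is a $\beta$-LOM with $\beta=1/3$.

For $x_1=\pi/2$ and $x_2=-\pi/2$, the integrand is the constant $1/3$, so $D_p=\pi/3$. The printed condition holds:

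$$\frac{r(x_1)}{r(x_2)}-1=\frac32>\frac\pi3=\frac{o_p(x_1)}{\hat o_p(x_1)}D_p.$$

Nevertheless, $\hat r(x_1)=1/3<2/5=\hat r(x_2)$. Eq. (1) correctly excludes this example, since it would require $3/2\ge\pi$.

### 5.2 Strength of the closed-form condition

Using $E_p$ can be a strict improvement. If $o_p=\hat o_p\equiv1/2$, $\alpha=\beta=1/2$ and $d=1$, then $D_p=2$ and $E_p=1$.

The constant $E_p$ is also attained. Suppose that $a+\alpha d\le1$ and $\beta d<b\le1$. With $u(\boldsymbol x)=\min\{\|\boldsymbol x-\boldsymbol x_1\|,d\}$, set

$$o_p=a+\alpha u,\qquad \hat o_p=b-\beta u.$$

Choose any $r$ with $0<r\le\min\{1,m(d)\}$, and let $\hat r=r/m(u)$. The assumptions hold, and Eq. (1) with $E_p$ reads $r(\boldsymbol x_1)/r(\boldsymbol x_2)\ge m(0)/m(d)$. This is equivalent to $\hat r(\boldsymbol x_1)\ge\hat r(\boldsymbol x_2)$, so for these models the condition is necessary as well as sufficient.

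## 6 Conclusion

Lipschitz Decoupling follows from a comparison with the worst-case ratio $(b-\beta s)/(a+\alpha s)$. The comparison removes gradients from the proof and differentiability from the hypotheses. It also yields a sufficient condition in closed form.

**Limitations.** As in [1], the clicks must be fitted exactly, and the condition involves true probabilities that are not observed. The guarantee concerns one pair of documents at a time.

## References

[1] Mouxiang Chen, Chenghao Liu, Zemin Liu, and Jianling Sun. 2022. LBD: Decouple Relevance and Observation for Individual-Level Unbiased Learning to Rank. In *Advances in Neural Information Processing Systems 35*.

[2] Mouxiang Chen, Chenghao Liu, Zemin Liu, Zhuo Li, and Jianling Sun. 2024. Identifiability Matters: Revealing the Hidden Recoverable Condition in Unbiased Learning to Rank. In *Proceedings of the 41st International Conference on Machine Learning*. arXiv:2309.15560.

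[3] F. W. Gehring and B. P. Palka. 1976. Quasiconformally homogeneous domains. *Journal d'Analyse Mathématique* 30, 172–199.

[4] Philipp Hager, Onno Zoeter, and Maarten de Rijke. 2025. Unidentified and Confounded? Understanding Two-Tower Models for Unbiased Learning to Rank. In *Proceedings of ICTIR '25*. arXiv:2506.20501.

[5] Thorsten Joachims, Adith Swaminathan, and Tobias Schnabel. 2017. Unbiased learning-to-rank with biased feedback. In *Proceedings of WSDM '17*. 781–789.

[6] E. J. McShane. 1934. Extension of range of functions. *Bulletin of the American Mathematical Society* 40, 837–842.

[7] Harrie Oosterhuis. 2022. Reaching the End of Unbiasedness: Uncovering Implicit Limitations of Click-Based Learning to Rank. arXiv:2206.12204.

## Appendix

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

Let $\sigma=\hat o_p/o_p$. If $\|\boldsymbol x-\boldsymbol x_1\|\le s$, then $0<o_p(\boldsymbol x)\le a+\alpha s$ and $\hat o_p(\boldsymbol x)\ge\max\{0,b-\beta s\}$. Hence $\sigma(\boldsymbol x)\ge m(s)$, and the integrand of $D_p$ satisfies

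$$\frac{\beta+\alpha\sigma(\boldsymbol x)}{o_p(\boldsymbol x)}\ \ge\ \frac{\beta+\alpha m(s)}{a+\alpha s}\ =\ -m'(s).$$

This applies at arc length $s$ along any curve from $\boldsymbol x_1$ to $\boldsymbol x_2$. Every such curve has length at least $d$ and the integrand is nonnegative, so integrating over $0\le s\le d$ gives

$$D_p\ \ge\ E_p=m(0)-m(d)\ \ge\ \sigma(\boldsymbol x_1)-\sigma(\boldsymbol x_2).\tag{3}$$

Assumption 1 says that $r=\hat r\sigma$, so $\sigma$ is positive at both points. By Eq. (3), the hypothesis (1), with either $D_p$ or $E_p$, gives $r(\boldsymbol x_1)/r(\boldsymbol x_2)\ge\sigma(\boldsymbol x_1)/\sigma(\boldsymbol x_2)$. This is $\hat r(\boldsymbol x_1)\ge\hat r(\boldsymbol x_2)$. $\square$

### A.2 Proof of the variant in Remark 1

If $1-r(\boldsymbol x_2)/r(\boldsymbol x_1)\ge D_p/\sigma(\boldsymbol x_1)$, then Eq. (3) gives $r(\boldsymbol x_2)/r(\boldsymbol x_1)\le\sigma(\boldsymbol x_2)/\sigma(\boldsymbol x_1)$. This is again $\hat r(\boldsymbol x_1)\ge\hat r(\boldsymbol x_2)$. $\square$

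### A.3 Proof of Theorem 2

Choose $p$ to maximize $a=o_p(\boldsymbol x_1)$. By the two assumptions, Eq. (2), and $t\le\hat o_p\le1$,

$$\hat r(\boldsymbol x_2)\le\frac{r(\boldsymbol x_2)(a+\alpha d)}{t}\le r(\boldsymbol x_1)\,a=\hat r(\boldsymbol x_1)\,b\le\hat r(\boldsymbol x_1).\qquad\square$$
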